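# Accelerated Linear Convergence of Gradient Descent for Finite Width Linear Networks with General Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for gradient descent (GD) on two-layer linear networks with general initialization require order $\kappa\log(1/\epsilon)$ iterations or more, where $\kappa$ is the condition number of the input covariance. We show that, for the squared loss, a predetermined sequence of positive step sizes reduces this to $O(\kappa^{1/2+o(1)}+\sqrt\kappa\log(1/\epsilon))$. The result holds from every initialization with positive imbalance or positive margin, however small. It uses no momentum, and it has no explicit dependence on the width or on the numbers of inputs and outputs. We also show that no step size rule improves the term $\sqrt\kappa\log(1/\epsilon)$ in this generality. The main tool is a recursive step size sequence that remains accelerated under relative errors in the gradient.

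## 1 INTRODUCTION

Two-layer linear networks are a basic model for understanding how gradient methods minimize non-convex training losses. Linear convergence of GD on these networks is now known under mild conditions on the initial weights. The guaranteed contraction factors, however, are no better than $1-1/\kappa$. For ordinary least squares, well-chosen step sizes replace $\kappa$ by $\sqrt\kappa$. We ask whether this gain survives in a network whose two layers both move far from their initial values.

Table 1: Guarantees for reducing the loss by a factor $\epsilon$. Only the dependence on $\kappa$ and $\epsilon$ is shown.

| | method | initialization | iteration bound |
|---|---|---|---|
| [Xu et al., 2023, 2025] | **GD** | **imbalance or margin** | $\kappa\log\frac1\epsilon$ or larger |
| [Zhang and Peyré, 2026] | **GD** | imbalance | $\kappa\log\frac1\epsilon$ or larger |
| [Wang et al., 2021] | momentum | orthogonal, large width | order $\sqrt\kappa$, up to logarithms |
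| [Xu, Wang et al., 2024] | momentum | one dominant layer | order $\sqrt\kappa$, up to logarithms |
| This work | **GD** | **imbalance or margin** | $\kappa^{1/2+o(1)}+\sqrt\kappa\log\frac1\epsilon$ |

**Prior work** Gradient flow conserves the *imbalance* between the layers [Arora et al., 2018, Du et al., 2018]. Together with the *margin*, which measures the quality of the initial fit, the imbalance controls the rate of the flow [Tarmoun et al., 2021, Min et al., 2022]. Our starting point is [Xu et al., 2023], which carries this analysis over to GD by bounding the drift of the imbalance. That paper shows that its own rate cannot beat $1-1/\kappa$, even with time-varying steps, and leaves the tightness of the rate open. Later analyses cover strongly convex losses [Xu et al., 2025] and Polyak–Łojasiewicz (PL) losses [Zhang and Peyré, 2026], with the same limitation. The accelerated rates of [Wang et al., 2021, Xu, Wang et al., 2024] use momentum, in regimes where training stays close to its initial linearization.

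A second line of work accelerates GD through its step sizes. For quadratics, Chebyshev steps give the optimal rate [Young, 1953] and can be ordered stably [Lebedev and Finogenov, 1971, Agarwal et al., 2021]. For smooth strongly convex functions, silver steps need about $\kappa^{0.786}\log(1/\epsilon)$ iterations [Altschuler and Parrilo, 2025]. The network loss belongs to neither class. Moreover, smoothness and the PL inequality alone do not permit acceleration [Yue et al., 2023].

**Paper contributions** Under the condition on the initialization used by [Xu et al., 2023], we prove that GD attains the rate $1-\Omega(1/\sqrt\kappa)$ after a transient of $\kappa^{1/2+o(1)}$ iterations (Theorem 3.2). The step sizes are fixed in advance from four scalar bounds on the problem. The rate is optimal in $\kappa$ among dimension-free guarantees (Proposition 3.1).

The proof has two main ingredients. The first is an accelerated step size sequence for quadratics that tolerates adversarial relative errors of size $\kappa^{-o(1)}$ (Lemma 3.2). The second is a bound on the weights that grows only like $\kappa^{o(1)}$ (Theorem 3.1).

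We borrow the control of the imbalance drift from [Xu et al., 2023]. Recursively following long steps by short ones is an idea from [Gear and Kevrekidis, 2003, Kelner et al., 2022]. Chebyshev iterations with relative errors were studied by [Golub and Overton, 1988].

**Notation** The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. An unmarked norm is the Euclidean one, also for matrices and pairs of matrices. We write $\lambda_j$ and $\sigma_j$ for the $j$-th largest eigenvalue and singular value, and set them to zero when $j$ exceeds the dimension. Finally, $s_+=\max\{s,0\}$.

## 2 IMBALANCE AND MARGIN FOR TWO-LAYER LINEAR NETWORKS

This section sets up the problem and bounds the operator that governs training. Given $X\in\mathbb R^{N\times n}$ and $Y\in\mathbb R^{N\times m}$, we minimize

$$L(\theta)=\tfrac12\|Y-XW_1W_2\|_F^2,\qquad \theta=(W_1,W_2)\in\mathbb R^{n\times h}\times\mathbb R^{h\times m},$$

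by GD with step sizes $\eta_t$:

$$\theta(t+1)=\theta(t)+\Delta_t,\qquad \Delta_t=-\eta_t\nabla L(\theta(t)).\tag{1}$$

We abbreviate $L(\theta(t))$ to $L(t)$, and likewise for other quantities.

We may assume that $X$ is square and invertible [Xu et al., 2023, Appendix A]. Indeed, let $X=U\Sigma_XV^\top$ be a compact singular value decomposition. Then $(V^\top W_1,W_2)$ follows GD for the data $(\Sigma_X,U^\top Y)$, the rest of $W_1$ is constant, and the reduced loss differs from $L$ by a constant. All quantities below refer to the reduced problem.

Put $\Sigma=X^\top X$, and let $\mu I\preceq\Sigma\preceq KI$ with $\mu>0$ and $\kappa=K/\mu$. Write

$$W=W_1W_2,\qquad W^\star=X^{-1}Y,\qquad G=\Sigma(W-W^\star).$$

The derivative of the product map is $J_\theta(Z_1,Z_2)=Z_1W_2+W_1Z_2$, and $\nabla L=J_\theta^*G$. The operator $\tau_\theta=J_\theta J_\theta^*$ sends $Z$ to $W_1W_1^\top Z+ZW_2^\top W_2$. Hence

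$$\lambda_{\min}(\tau_\theta)=\lambda_n(W_1W_1^\top)+\lambda_m(W_2^\top W_2),\qquad \lambda_{\max}(\tau_\theta)=\|W_1\|_2^2+\|W_2\|_2^2.\tag{2}$$

**Condition on the initialization** The imbalance is $D=W_1^\top W_1-W_2W_2^\top$, and the margins are $\rho_j=(\sigma_j(Y)-\sqrt{2L(0)})_+/\sqrt K$. With $\varphi(s,\rho)=\frac12\big(\sqrt{s_+^2+4\rho^2}-s_+\big)$, define

$$a(D)=\max\{\lambda_n(D),\varphi(\lambda_1(-D),\rho_n)\}+\max\{\lambda_m(-D),\varphi(\lambda_1(D),\rho_m)\},$$

and let $\alpha_0=a(D(0))$. Then $\alpha_0>0$ exactly when one of the following holds:

- *positive imbalance:* $\lambda_n(D(0))>0$ or $\lambda_m(-D(0))>0$;
- *positive margin:* $\rho_{\min\{n,m\}}>0$.

This is the hypothesis of [Xu et al., 2023]. For $n=m$, our $\alpha_0$ is within a factor of two of theirs. By Weyl's inequalities, positive imbalance of the original network implies positive imbalance of the reduced one.

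The hypothesis holds almost surely for Gaussian weights of any scale when $h\ge n+m$. It can also hold at the minimal width $h=\min\{n,m\}$.

We measure the size of the weights by the *excess*

$$\mathcal E(\theta)=\|\theta\|^2-\|D\|_*.$$

**Lemma 2.1.** *For every $\theta$:*

*(a) if $L(\theta)\le L(0)$, then $\lambda_{\min}(\tau_\theta)\ge\alpha_0-2\|D-D(0)\|_2$;*

*(b) $\lambda_{\max}(\tau_\theta)\le2\|D\|_2+\min\{2\|W\|_2,\mathcal E(\theta)\}$;*

*(c) $\mathcal E(\theta)\ge0$ and $\lambda_{\min}(\tau_\theta)\,\mathcal E(\theta)\le4\|W\|_F^2$.*

**Lemma 2.2.** *For any $\eta_t\ge0$, the update (1) satisfies $\|D(t+1)-D(t)\|_*\le\|\Delta_t\|^2$ and*

$$\mathcal E(t+1)+8\eta_tL(t)\le\mathcal E(t)+4\eta_t\|W^\star\|_F\|G(t)\|_F+2\|\Delta_t\|^2.\tag{3}$$

Part (a) of Lemma 2.1 and the bound through $\|W\|_2$ in part (b) are variants of estimates in [Min et al., 2022, Xu et al., 2023]. Both lemmas are proved in Appendix A.

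## 3 ACCELERATION OF GRADIENT DESCENT FOR TWO-LAYER LINEAR NETWORKS

In §3.1 we explain why long steps are hard to analyze and state the lemmas that handle them. The main results are in §3.2, and the step sizes are specified in §3.3.

### 3.1 Challenges in the Analysis of Long Steps

If $\tau_\theta$ were constant and the product were updated linearly, training would be preconditioned GD on a quadratic, and Chebyshev steps would apply. In the network, every long step changes $\tau_\theta$. The resulting error can point in a direction of high curvature, where the next long step may multiply it by a factor of order $\kappa$. We address this in three steps.

**Step 1. Reduction to a quadratic with relative errors** Let $H\succeq0$ be a symmetric operator on a Euclidean space, and let $f(x)=\frac12\langle x,Hx\rangle$. An *$\omega$-run* of a finite sequence of step sizes is any trajectory

$$x_{t+1}=x_t-\eta_tHx_t+\xi_t,\qquad\|\xi_t\|\le\omega\,\eta_t\|Hx_t\|.\tag{4}$$

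We denote its first and last points by $x$ and $x^+$. Its *length* is $\mathrm{len}=\sum_t\eta_t\|Hx_t\|$.

**Lemma 3.1.** *Apply finitely many positive steps of GD from a point at which $\tau:=\tau_\theta\succeq\alpha I$, with $\alpha>0$. Count time from that point, and put*

$$H=\tau^{1/2}\Sigma\tau^{1/2},\qquad x_t=\tau^{-1/2}(W(t)-W^\star),$$

*where $\Sigma$ acts by left multiplication. Let $0<\omega\le1$, and suppose that every $\omega$-run of these steps from $x_0$ has length at most $\omega\sqrt\alpha/6$. Then $(x_t)$ is an $\omega$-run, and*

$$L(t)=f(x_t),\qquad\sqrt\alpha\,\|G(t)\|_F\le\|Hx_t\|,\qquad\|\Delta_t\|\le2\eta_t\|Hx_t\|.$$

The proof is in Appendix B. The spectrum of this $H$ lies in $[\mu\lambda_{\min}(\tau),K\lambda_{\max}(\tau)]$.

**Step 2. Accelerated sequences that tolerate errors** For Lemma 3.1 to allow substantial movement, the tolerated error must be large and the runs must be short. The next lemma achieves both up to an arbitrarily small power of the condition number.

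**Lemma 3.2** (Robust blocks)**.** *For each $\nu\in(0,1]$ there is $C_\nu\ge1$ with the following property. For all $\bar K,T>0$ there is a sequence $\mathcal B(\bar K,T)$ of at most $C_\nu(1+\bar KT)^{1/2+\nu}$ positive steps, the largest of which equals $T$. If $0\preceq H\preceq\bar KI$ and $A\ge C_\nu(1+\bar KT)^\nu$, then every $(1/A)$-run of this sequence satisfies, with $\delta=f(x)-f(x^+)$:*

*(a) $\delta\ge0$ and $\mathrm{len}\le\frac A6\sqrt{T\delta}$;*

*(b) $f(x_t)\ge f(x^+)-A\delta$ for all $t$;*

*(c) $f(x^+)\le f(x)/2$ if $H\succeq I/T$.*

Close to a minimizer a much smaller tolerance suffices, and classical Chebyshev steps remove the exponent $\nu$.

**Lemma 3.3** (Chebyshev cycles)**.** *For $Q\ge2$ and $T>0$ there are a sequence $\mathcal C(Q,T)$ of at most $2\sqrt Q$ positive steps and a number $B=B(Q)\ge2$, with $\log B=O(\log^2Q)$, such that the following holds. If $I/T\preceq H\preceq QI/T$, then every $(1/B)$-run satisfies*

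$$\mathrm{len}\le\tfrac B6\sqrt{Tf(x)},\qquad\max_tf(x_t)\le Bf(x),\qquad f(x^+)\le f(x)/2.$$

These lemmas are proved in Appendices C and D.

**Step 3. Control of the whole trajectory** By Steps 1 and 2, a block with largest step $T$ can be used whenever $TL\le\alpha/A^4$. We therefore double $T$ each time the loss is known to be small enough. Inequality (3) shows that this happens after a number of blocks that can be fixed in advance. The same inequality bounds the excess, and hence $\lambda_{\max}(\tau_\theta)$.

### 3.2 Accelerated Bound on the Linear Convergence Rate

Assume $\alpha_0>0$, and let $\alpha$ and $\chi\ge1$ be any numbers such that

$$0<2\alpha\le\alpha_0,\qquad\|D(0)\|_2+\|W(0)\|_F+\|W^\star\|_F\le\chi\alpha.\tag{5}$$

Fix $\gamma\in(0,1]$. Algorithm 1 in §3.3 builds a sequence of positive step sizes from $\mu,K,\alpha,\chi$ and $\gamma$ alone. It concatenates blocks and cycles in three phases. A *checkpoint* is time $0$ or a time at which a block or cycle ends. In the two theorems, $C_\gamma$ depends only on $\gamma$.

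**Theorem 3.1** (Uniform bounds on the imbalance and on $\tau$)**.** *Under (5), GD with the steps of Algorithm 1 satisfies $\|D(t)-D(0)\|_*\le\alpha/4$ for all $t$. At every checkpoint,*

$$\alpha\le\lambda_{\min}(\tau_{\theta(t)})\le\lambda_{\max}(\tau_{\theta(t)})\le C_\gamma\chi^{2+\gamma}\kappa^{\gamma/2}\alpha.$$

*From the end of Phase I on, the upper bound improves to $3\chi\alpha$.*

**Theorem 3.2** (Accelerated convergence rate)**.** *Under (5), GD with the steps of Algorithm 1 converges to a global minimizer. There is a time*

$$t_0\le C_\gamma\,\chi^{3+\gamma}\,\kappa^{(1+\gamma)/2}$$

*such that*

$$L(t)\le\exp\Big(-\frac{t-t_0}{5\sqrt{\kappa\chi}}\Big)L(0)\qquad\text{for all }t\ge t_0.\tag{6}$$

*In particular, $L(t)\le\epsilon L(0)$ for all $t\ge t_0+5\sqrt{\kappa\chi}\log(1/\epsilon)$ and $\epsilon\in(0,1)$.*

Both theorems are proved in Appendix E. They allow the initial weights to be arbitrarily small compared with $W^\star$. Since $\lambda_{\max}(\tau_\theta)\ge2\|W\|_2$, the operator $\tau_\theta$ can then grow by an arbitrarily large factor during training. The acceleration therefore does not rely on a linearization at the initial point.

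**Detailed comparison with earlier rates** The bounds of [Xu et al., 2023] involve an upper bound $\beta_0$ on $\lambda_{\max}(\tau_\theta)$ that satisfies

$$\beta_0\ge\max\Big\{\|D(0)\|_2,\ \frac{2\big(\|Y\|_F+\sqrt{2L(0)}\big)}{\sqrt\mu}\Big\}.$$

Thus (5) holds with $\alpha=\alpha_0/2$ and $\chi=4\beta_0/\alpha_0$. Asymptotically, the number of iterations guaranteed to halve the loss has order

- $\kappa(\beta_0/\alpha_0)^2$ with the adaptive steps of [Xu et al., 2023];
- $\kappa$ times the condition number of $\tau_\theta$ with those of [Xu et al., 2025];
- at most $\sqrt{\kappa\beta_0/\alpha_0}$ by (6).

The best $\chi$ can be much smaller than $\beta_0/\alpha_0$. For a fixed $W^\star$ and a fixed initialization with positive imbalance, $\chi$ can be chosen independently of $X$, whereas $\beta_0$ can grow like $\sqrt\kappa$.

The support gap condition of [Zhang and Peyré, 2026] amounts to positive imbalance, and the contraction factor in their GD theorem is at least $1-1/\kappa$. Their result and that of [Xu et al., 2025] cover more losses than ours does.

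**Comparison with the non-overparametrized problem** For bounded $\chi$, the exponent in (6) has the same order as that of Chebyshev iteration on ordinary least squares. The classical Krylov subspace argument [Nemirovski and Yudin, 1983] shows that no guarantee as general as Theorem 3.2 can do better.

**Proposition 3.1.** *For all $\kappa>1$ and integers $t,h\ge1$, there is a problem with $n=t+1$ and $m=1$ that satisfies (5) with $\alpha=1/2$ and $\chi=4$, and on which every choice of step sizes gives*

$$L(t)\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2t}L(0).$$

Hence every dimension-free guarantee for this class needs at least $\frac14(\sqrt\kappa-1)\log(1/\epsilon)$ iterations, even with adaptive steps. The proof is in Appendix F.

### 3.3 Predetermined Step Size Scheme

**Blocks** Fix an integer $d\ge6$, chosen in Appendix C as a function of $\nu$. Let

$$c_i=\sin^{-2}\frac{(2i-1)\pi}{4d}\quad(1\le i\le d),\qquad M=c_2,\qquad r=1+\lceil2\log_2M\rceil.$$

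Starting from $\mathcal B_0=(1)$, define by concatenation

$$\mathcal B_{k+1}=(U_d,U_{d-1},\dots,U_2,\mathcal B_k),\qquad U_i=(\mathcal B_k,\ c_iM^k,\ \underbrace{\mathcal B_k,\dots,\mathcal B_k}_{r}).\tag{7}$$

Each level takes Chebyshev steps in increasing order, omits the largest one, and surrounds the others with blocks of the previous level. The block $\mathcal B(\bar K,T)$ is $\mathcal B_k$ multiplied by $T/M^k$, where $k\ge0$ is the least integer with $M^k\ge\bar KT$.

**Parameters** Let $\nu=\gamma/60$, and set

$$T_\star=\frac1{\mu\alpha},\qquad Q=3\kappa\chi,\qquad A=C_1(\kappa\chi^2)^{2\nu},\qquad\beta=\chi^2A^6\alpha,$$

$$R=\lceil\chi^2A^{10}\rceil,\qquad S=\lceil\log_2(\kappa\chi^2A^4)\rceil,\qquad S'=\lceil4\log_2B(Q)\rceil.$$

Since $S$ and $S'$ grow only polylogarithmically, we can choose $C_1\ge\max\{10,4C_\nu^2\}$, depending only on $\gamma$, such that $S,S'\le A$ for all $\kappa,\chi\ge1$.

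> **Algorithm 1: GD with predetermined accelerated step sizes**
>
> **Phase I.** For $j=0,\dots,S-1$, apply the block $\mathcal B(K\beta,2^{j-S}T_\star)$ a total of $R$ times. We call this *stage $j$*.
>
> **Phase II.** Apply the block $\mathcal B(K\beta,T_\star)$ a total of $S'$ times.
>
> **Phase III.** Repeat the cycle $\mathcal C(Q,T_\star)$ indefinitely.

The time $t_0$ in Theorem 3.2 is the end of Phase II.

## 4 CONCLUSIONS

We have shown that step sizes alone give GD the rate $1-\Omega(1/\sqrt\kappa)$ on two-layer linear networks, from every initialization with positive imbalance or margin. This dependence on $\kappa$ is optimal among dimension-free guarantees.

The result has several limits. It concerns the squared loss and time-varying steps, and the loss need not decrease inside a block. The constant $C_\gamma$ is large, so we make no claim about practical speed. We do not know whether $\gamma$ can be removed from the transient, or what the best dependence on $\chi$ is.

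## A PROOF OF LEMMA 2.1 AND LEMMA 2.2

*Proof of Lemma 2.1.* Let $z$ be a unit eigenvector of $W_2^\top W_2$ with eigenvalue $b$. Since $W_1^\top W_1=D+W_2W_2^\top$,

$$\|Wz\|^2=b^2+(W_2z)^\top D(W_2z),\qquad\|W_2z\|^2=b.\tag{8}$$

Replacing $(W_1,W_2)$ by $(W_2^\top,W_1^\top)$ transposes $W$ and changes the sign of $D$. Each bound on $W_2$ below therefore has a counterpart for $W_1$.

*Part (a).* If $L(\theta)\le L(0)$, Weyl's inequality gives $\sigma_j(W)\ge\sigma_j(XW)/\sqrt K\ge\rho_j$. Take $b=\lambda_m(W_2^\top W_2)$. Then (8) gives $\rho_m^2\le b^2+b\,\lambda_1(D)_+$, so $b\ge\varphi(\lambda_1(D),\rho_m)$. Also $b\ge\lambda_m(-D)$, because $W_2W_2^\top\succeq-D$.

With the counterpart for $W_1$ and (2), we get $\lambda_{\min}(\tau_\theta)\ge a(D)$. Each of the two terms of $a(D)$ is $1$-Lipschitz in the spectral norm, which proves (a).

*Part (b).* For $b=\|W_2\|_2^2$, (8) gives $b^2-b\|D\|_2\le\|W\|_2^2$, so $b\le\|D\|_2+\|W\|_2$. The same holds for $W_1$, and the first bound follows.

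For the second bound, note that every orthogonal projector $\Pi$ on $\mathbb R^h$ satisfies

$$\|\theta\|^2-\operatorname{tr}\big(D(2\Pi-I)\big)=2\|W_1(I-\Pi)\|_F^2+2\|\Pi W_2\|_F^2.\tag{9}$$

The minimum of (9) over $\Pi$ is $\mathcal E(\theta)$. It is attained by the projector onto the positive eigenspace of $D$. For that projector,

$$\|W_1\|_2^2\le\|W_1\Pi\|_2^2+\|W_1(I-\Pi)\|_F^2\le\|D\|_2+\|\Pi W_2\|_F^2+\|W_1(I-\Pi)\|_F^2=\|D\|_2+\tfrac12\mathcal E(\theta).$$

Adding the counterpart for $W_2$ proves (b).

*Part (c).* Non-negativity follows from (9). Now let $\Pi$ project onto the row space of $W_1$. Then $\mathcal E(\theta)\le2\|\Pi W_2\|_F^2$, and so

$$\lambda_n(W_1W_1^\top)\,\mathcal E(\theta)\le2\|W_1\Pi W_2\|_F^2=2\|W\|_F^2.$$

Adding the counterpart for $W_2$ and using (2) proves (c). □

*Proof of Lemma 2.2.* Write $\Delta_t=(Z_1,Z_2)$, where $Z_1=-\eta_tGW_2^\top$ and $Z_2=-\eta_tW_1^\top G$. Then $W_1^\top Z_1=Z_2W_2^\top$, so

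$$D(t+1)-D(t)=Z_1^\top Z_1-Z_2Z_2^\top.$$

This gives the first claim. Next, $\langle\theta,\nabla L\rangle=2\langle W,G\rangle=4L+2\langle W^\star,G\rangle$. Hence

$$\|\theta(t+1)\|^2=\|\theta(t)\|^2-8\eta_tL(t)-4\eta_t\langle W^\star,G(t)\rangle+\|\Delta_t\|^2.$$

Combining this with $\|D(t+1)\|_*\ge\|D(t)\|_*-\|\Delta_t\|^2$ gives (3). □

## B PROOF OF LEMMA 3.1

Write $J_t=J_{\theta(t)}$ and $J=J_0$. By definition, $f(x_t)=L(t)$ and $Hx_t=\tau^{1/2}G(t)$. Thus

$$\|Hx_t\|=\|J^*G(t)\|\ge\sqrt\alpha\,\|G(t)\|_F.$$

The map $\theta\mapsto J_\theta$ is linear, so (2) gives $\|J_{\theta'}-J_\theta\|_2\le\|\theta'-\theta\|$.

Define $\xi_t$ by the equality in (4), and let $\mathcal U$ be the closed ball of radius $\omega\sqrt\alpha/3$ around $\theta(0)$. We argue by induction. Suppose that $\theta(0),\dots,\theta(t)\in\mathcal U$ and that $\xi_0,\dots,\xi_{t-1}$ obey the bound in (4). For $s\le t$,

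$$\|(J_s-J)^*G(s)\|\le\tfrac\omega3\|Hx_s\|,\qquad\text{and hence}\qquad\|\Delta_s\|\le2\eta_s\|Hx_s\|.$$

Continuing $x_0,\dots,x_t$ with zero errors produces an $\omega$-run. The hypothesis on lengths therefore gives $\sum_{s\le t}\|\Delta_s\|\le\omega\sqrt\alpha/3$, so $\theta(t+1)\in\mathcal U$.

Let $\bar J$ be the derivative at the midpoint of $\theta(t)$ and $\theta(t+1)$, which also lies in $\mathcal U$. The product map is quadratic, so $W(t+1)-W(t)=\bar J\Delta_t$ exactly. It follows that

$$\xi_t=\tau^{-1/2}(\bar J-J)\Delta_t-\eta_t\,\tau^{-1/2}J\,(J_t-J)^*G(t).$$

Since $\|\tau^{-1/2}J\|_2=1$, we obtain

$$\|\xi_t\|\le\tfrac\omega3\|\Delta_t\|+\tfrac\omega3\eta_t\|Hx_t\|\le\omega\eta_t\|Hx_t\|.$$

This completes the induction. □

## C PROOF OF LEMMA 3.2

We first study the sequences (7) without errors, then add the errors, and finally rescale.

The numbers $c_i$ decrease in $i$ and are at least $1$. From $2s/\pi\le\sin s\le s$ on $[0,\pi/2]$ we obtain

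$$\frac{16d^2}{\pi^2(2i-1)^2}\le c_i\le\frac{4d^2}{(2i-1)^2}.$$

In particular,

$$\frac{2d^2}{5i^2}\le c_i\le\frac{4d^2}{i^2},\qquad d\le\frac{d^2}6\le M\le d^2,\qquad c_l\le\frac{c_i}3\ \text{ for }l\ge3i-1.\tag{10}$$

The *polynomial* of a sequence of steps is $\prod_t(1-\eta_t\lambda)$. Let $P_k$ be the polynomial of $\mathcal B_k$. For a fixed $k$ and $1\le i\le d$, let $\pi_i$ be the polynomial of the initial part $(U_d,\dots,U_{i+1})$ of $\mathcal B_{k+1}$, so that $\pi_d=1$.

Put $s_1=M$. For $2\le i\le d$, put $s_i=d^2/(40i)$ if $4i\le d$, and $s_i=d-i+1$ otherwise. By (10), the ratio $c_i/s_i$ is at most $160/i$ in the first case and at most $64/(d-i+1)$ in the second. Hence

$$s_i\le M,\qquad\sum_{i=2}^d\frac{c_i}{s_i}\le224(1+\log d).\tag{11}$$

**Lemma C.1.** *Let $\lambda\in[0,1]$ and $u=M^k\lambda$.*

*(i) $|P_k(\lambda)|\le1/(1+u)$.*

*(ii) $|\pi_i(\lambda)|/(1+u)\le1/(1+s_iu)$ for $1\le i\le d$.*

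*(iii) The polynomial of any final segment of $\mathcal B_k$, or of $(U_d,\dots,U_i)$, has modulus at most $M^d$ at $\lambda$.*

*Proof.* Part (i) holds for $k=0$. Assume it for $k$. We prove (ii), together with the stronger bound $|\pi_1|\le1/(1+Mu)$. This bound gives (i) for $k+1$, because $P_{k+1}=\pi_1P_k$.

*Case $u\ge1$.* For $2\le l\le d$,

$$|1-c_lu|\,|P_k|^r\le Mu(1+u)^{-r}\le M2^{1-r}\le1/M.\tag{12}$$

The polynomial of each $U_l$ therefore has modulus at most $1/(M(1+u))\le1/(1+Mu)$. This proves the claims for $i<d$. For $i=d$, (ii) is an equality.

*Case $u\le1$.* Let $q_i=\prod_{l>i}(1-c_lu)$, so that $|\pi_i|\le|q_i|(1+u)^{-(d-i)}$. At $u=\sin^2\phi$, the full product $q_0$ equals $\cos(2d\phi)$. Hence $|q_0|\le1$.

If $u\le1/M$, then $0\le q_1\le1-Mu$. If $u\ge1/M$, then $c_1\ge3M$ gives $|q_1|\le1/(3Mu-1)$. In both cases $|q_1|\le1/(1+Mu)$, which is the claim for $i=1$.

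Now let $i\ge2$. If $c_iu\ge2$, the factors with $2\le l\le i$ have modulus at least $1$. Then $|q_i|\le|q_1|$, and (ii) follows from $s_i\le M$. If $c_iu<2$, all factors of $q_i$ have modulus at most $1$, and there are two possibilities.

- If $4i\le d$, the $i$ factors with $3i<l\le4i$ are non-negative and have $c_l\ge d^2/(40i^2)$, by (10). Thus $|q_i|\le e^{-s_iu}$.
- If $4i>d$, then $|\pi_i|/(1+u)\le(1+u)^{-s_i}$ with $s_i\ge1$.

Either bound implies (ii).

For (iii), consider a final segment of $\mathcal B_{k+1}$ or of $(U_d,\dots,U_i)$. It consists of a possibly empty final segment of $\mathcal B_k$, followed by a string of whole copies of $\mathcal B_k$ and steps $c_lM^k$. In this string, every step $c_lM^k$ is followed by its own $r$ copies of $\mathcal B_k$.

The polynomial of the string has modulus at most $1$ for $u\ge1$, by (12). The same holds for $u\le1/M$, since every factor then has modulus at most $1$. In the remaining range $M^{-k-1}<\lambda<M^{-k}$, its modulus is at most $M^d$.

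Repeating the decomposition yields one string for each level and possibly a factor $1-\lambda$. The exceptional ranges of different levels are disjoint, so the product has modulus at most $M^d$. □

Now let $0\preceq H\preceq I$, and define the seminorms

$$|x|_k=\|M^kH(I+M^kH)^{-1}x\|.$$

By the spectral theorem,

$$|x|_k\le\min\{\|x\|,M^k\|Hx\|\},\qquad|x|_k^2\le\tfrac12M^kf(x),\qquad|\pi_i(H)x|_k\le\frac{|x|_{k+1}}{s_i}.\tag{13}$$

The last inequality uses Lemma C.1(ii) and $\frac{s_iu}{1+s_iu}\le\frac{Mu}{1+Mu}$. Put

$$\Lambda=3600\,r(1+\log d),\qquad\Lambda_k=2\Lambda^k,\qquad C_*=M^{d+1}.$$

**Lemma C.2.** *If $16rd\,C_*\,\omega\Lambda_k\le1$, then every $\omega$-run of $\mathcal B_k$ satisfies*

$$\mathrm{len}\le\Lambda_k|x|_k,\qquad M^k\|Hx^+\|\le\exp(2C_*\omega\Lambda_k)\,|x|_k.$$

*Proof.* For $k=0$, we have $\mathrm{len}=\|Hx\|\le2|x|_0$ and

$$\|Hx^+\|\le\|H(I-H)x\|+\omega\|Hx\|\le(1+2\omega)|x|_0.$$

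Assume the lemma for $k$, and consider an $\omega$-run of $\mathcal B_{k+1}$ with $16rd\,C_*\omega\Lambda_{k+1}\le1$. The number $g=\exp(2C_*\omega\Lambda_k)$ satisfies $g^{r+1}\le2$. By the induction hypothesis and (13), a copy of $\mathcal B_k$ multiplies the seminorm $|\cdot|_k$ of the state by at most $g$.

For $2\le i\le d$, let $y_i$ be the state on entering $U_i$. Let $y_1$ be the state on entering the last copy of $\mathcal B_k$. The parts of $U_i$ contribute to the length as follows.

- The first copy contributes at most $\Lambda_k|y_i|_k$. It ends at a state $z$ with $|z|_k\le M^k\|Hz\|\le g|y_i|_k$.
- The step $c_iM^k$ contributes at most $c_ig|y_i|_k$. It moves the state by at most twice this amount, so the new state has seminorm at most $3c_ig|y_i|_k$.
- Each of the next $r$ copies starts with seminorm at most $6c_i|y_i|_k$, and so contributes at most $6c_i\Lambda_k|y_i|_k$.

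Altogether, $U_i$ contributes at most $8rc_i\Lambda_k|y_i|_k$. The last copy contributes at most $\Lambda_k|y_1|_k$.

The difference $y_i-\pi_i(H)x$ is the sum of the earlier errors, each multiplied by the polynomial of a final segment of $(U_d,\dots,U_{i+1})$. Lemma C.1(iii) and (13) give

$$|y_i|_k\le\frac{|x|_{k+1}}{s_i}+M^d\omega\,\mathrm{len}.\tag{14}$$

We sum the contributions, using (11) and $1+\sum_{i\ge2}c_i\le dM$:

$$\mathrm{len}\le8r\Lambda_k\big(225(1+\log d)\,|x|_{k+1}+d\,C_*\omega\,\mathrm{len}\big).$$

The coefficient of $\mathrm{len}$ on the right is at most $1/2$, so $\mathrm{len}\le\Lambda_{k+1}|x|_{k+1}$.

Finally, we apply the induction hypothesis to the last copy and use (14) with $s_1=M$:

$$M^{k+1}\|Hx^+\|\le Mg|y_1|_k\le g(1+C_*\omega\Lambda_{k+1})|x|_{k+1}\le\exp(2C_*\omega\Lambda_{k+1})|x|_{k+1}.$$

The last inequality uses $2\Lambda_k\le\Lambda_{k+1}$. □

*Proof of Lemma 3.2.* Consider first a run as in Lemma C.2. It satisfies $M^k\|Hx^+\|\le2|x|_k$. By Lemma C.1(iii), $x^+=P_k(H)x+w$ with $\|w\|\le M^d\omega\,\mathrm{len}\le|x|_k/4$. Convexity of $f$ gives

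$$f(x^+)\le f(P_k(H)x)+\langle Hx^+,w\rangle\le f(P_k(H)x)+\frac{|x|_k^2}{2M^k}.\tag{15}$$

By Lemma C.1(i), with $u=M^k\lambda$,

$$\frac\lambda2\big(1-P_k(\lambda)^2\big)\ge\frac{1}{M^k}\cdot\frac{u^2}{(1+u)^2}.$$

Hence $f(P_k(H)x)\le f(x)-|x|_k^2/M^k$. Together with (15), this gives

$$\delta\ge\frac{|x|_k^2}{2M^k},\qquad\mathrm{len}\le\Lambda_k\sqrt{2M^k\delta}.\tag{16}$$

Every point of the run lies within $2\,\mathrm{len}$ of $x^+$. By convexity and (16),

$$f(x_t)\ge f(x^+)-2\,\mathrm{len}\,\|Hx^+\|\ge f(x^+)-8\Lambda_k\delta.\tag{17}$$

If $H\succeq M^{-k}I$, then $|P_k|\le1/2$ on the spectrum of $H$. In this case (13) and (15) give

$$f(x^+)\le\tfrac14f(x)+\tfrac14f(x).\tag{18}$$

It remains to choose $d$ and to rescale. By (7), $\mathcal B_k$ has at most $(d(r+2))^k$ entries, and its largest entry is $M^k$. We have $M\ge d^2/6$, $r=O(\log d)$ and $\Lambda=O(\log^2d)$. So we can fix $d$, depending only on $\nu$, such that

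$$d(r+2)\le M^{1/2+\nu},\qquad\Lambda\le M^\nu.$$

Set $C_\nu=32rdM^{d+2}$. The level $k$ used in $\mathcal B(\bar K,T)$ satisfies $M^k\le M(1+\bar KT)$. This proves the bound on the number of steps. It also gives $A\ge16rd\,C_*\Lambda_k$, so Lemma C.2 applies with $\omega=1/A$.

A run of $\mathcal B(\bar K,T)$ for $H$ is a run of $\mathcal B_k$ for $(T/M^k)H\preceq I$. The length is the same, and the quadratic is multiplied by $T/M^k$. Thus (16), (17) and (18) yield (a), (b) and (c). □

## D PROOF OF LEMMA 3.3

The construction is the classical doubling of Chebyshev polynomials [Lebedev and Finogenov, 1971]. After rescaling, we may assume $T=Q$, so that $I/Q\preceq H\preceq I$. Put

$$\ell_0=\frac1Q,\qquad\psi_j(v)=\frac{4v(1+\ell_j-v)}{(1+\ell_j)^2},\qquad\ell_{j+1}=\frac{4\ell_j}{(1+\ell_j)^2}.$$

The map $\psi_j$ sends $[\ell_j,1]$ onto $[\ell_{j+1},1]$. Each $z$ in the latter interval has two preimages $z',z''\in[\ell_j,1]$, counted with multiplicity, and

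$$1-\psi_j(v)/z=(1-v/z')(1-v/z'').$$

Moreover, $1/\ell_{j+1}-1\le\frac14(1/\ell_j-1)$. Hence $\ell_{j_*}\ge1/2$ for $j_*=\lceil\log_4Q\rceil$.

Build a binary tree whose root has level $j_*$ and label $1$. The children of a node of level $j+1$ are labeled by the two preimages of its label under $\psi_j$. Let $\mathcal C(Q,Q)$ list the reciprocals of the leaf labels from left to right. It has $2^{j_*}\le2\sqrt Q$ entries, all in $[1,Q]$.

Let $\lambda\in[1/Q,1]$. The steps below a node of level $j$ and label $z$ have polynomial $1-v_j/z$, where $v_j=\psi_{j-1}\circ\dots\circ\psi_0(\lambda)\in[\ell_j,1]$. This has modulus at most $Q$, and at most $1/2$ at the root. Any set of consecutive leaves is a disjoint union of at most $2j_*$ subtrees. Its polynomial is therefore bounded by $\Gamma=Q^{2j_*}$.

Put $b=2^{j_*}\Gamma Q$ and $B=100b^2\sqrt Q$, so that $\log B=O(\log^2Q)$. In a $(1/B)$-run, each $x_t$ differs from its error-free value by at most $(b/B)\max_s\|x_s\|$. Hence $\max_s\|x_s\|\le2\Gamma\|x\|$. Since $\|x\|^2\le2Qf(x)$, we obtain

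$$\mathrm{len}\le2b\sqrt{2Qf(x)},\qquad f(x_t)\le4\Gamma^2Qf(x),$$

$$\sqrt{f(x^+)}\le\Big(\frac12+\frac{2b\Gamma\sqrt Q}B\Big)\sqrt{f(x)}\le0.52\sqrt{f(x)}.$$

These bounds imply the three claims. □

## E PROOF OF THEOREM 3.1 AND THEOREM 3.2

Every block of Algorithm 1 has $T\le T_\star$, so $1+K\beta T\le2\kappa\chi^2A^6$. Since $6\nu\le1/2$ and $C_1\ge4C_\nu^2$,

$$C_\nu(1+K\beta T)^\nu\le2C_\nu(\kappa\chi^2)^\nu\sqrt A\le A.\tag{19}$$

Thus our choice of $A$ is admissible in Lemma 3.2 for every block.

Call a block with largest step $T$ *safe* if, at its start,

$$\alpha I\preceq\tau_\theta\preceq\beta I\qquad\text{and}\qquad TL\le\alpha A^{-4}.$$

For a safe block, Lemma 3.2(a) bounds the length of every $(1/A)$-run by $\frac A6\sqrt{TL}\le\sqrt\alpha/(6A)$. So Lemma 3.1 applies with $\omega=1/A$.

Let $L^+$ be the loss at the end of a safe block, and let $\delta\ge0$ be the decrease of the loss over it. Summing over its steps gives

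$$\sum\|\Delta_t\|^2\le A^2T\delta,\qquad\sum\eta_t\|G(t)\|_F\le A\sqrt{T\delta/\alpha},\qquad\sum\eta_tL(t)\ge TL^+-AT\delta.\tag{20}$$

The first two bounds follow from Lemma 3.1 and Lemma 3.2(a). For the third, we keep only a step of size $T$ and use Lemma 3.2(b).

**Phase I.** We show by induction that all blocks of Phase I, and the first block of Phase II, are safe. Consider a checkpoint of Phase I such that all preceding blocks were safe. The sums below run over these blocks and their steps, and are empty at time $0$.

Within a stage, the decreases $\delta$ add up to at most the loss at the start of the stage. Hence $\sum T\delta\le S\alpha A^{-4}$. There are at most $SR$ blocks, and $S\le A$. By (20) and the Cauchy–Schwarz inequality,

$$\sum\|\Delta_t\|^2\le\frac\alpha A,\qquad\sum\eta_t\|G(t)\|_F\le A\sqrt{SR\cdot SA^{-4}}\le\sqrt R.\tag{21}$$

Lemma 2.1(a),(c) and (5) give $\mathcal E(0)\le2\chi^2\alpha$. We now sum (3) and use (20), (21) and $R\le2\chi^2A^{10}$. At the current checkpoint,

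$$\mathcal E(\theta)+8\sum TL^+\le2\chi^2\alpha+4\chi\alpha\sqrt R+\frac{2\alpha}A+\frac{8\alpha}{A^2}\le8\chi^2A^5\alpha.\tag{22}$$

By Lemma 2.2 and (21), $\|D-D(0)\|_*\le\alpha/A$. Also $L\le L(0)$, because safe blocks do not increase the loss. Since $A\ge10$, Lemma 2.1 gives

$$\lambda_{\min}(\tau_\theta)\ge2\alpha-\frac{2\alpha}A\ge\alpha,\qquad\lambda_{\max}(\tau_\theta)\le2\chi\alpha+\frac{2\alpha}A+8\chi^2A^5\alpha\le\beta.$$

It remains to check the condition on $TL$ for the next block. There are three cases.

- *At time $0$.* We have $L(0)\le K\chi^2\alpha^2/2$, so $2^{-S}T_\star L(0)\le2^{-S}\kappa\chi^2\alpha\le\alpha A^{-4}$.
- *Inside a stage.* The value of $T$ is unchanged and the loss has not increased.
- *At the end of a stage with largest step $T$.* Each of its $R$ blocks ended with a loss at least as large as the current loss $L$. Since $\mathcal E\ge0$, (22) gives $RTL\le\chi^2A^5\alpha$. Hence $2TL\le2\alpha A^{-5}\le\alpha A^{-4}$, as the next block requires.

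This completes the induction. In particular, $T_\star L\le\alpha A^{-4}$ at the end of Phase I.

**Phases II and III.** We show by induction that, from the end of Phase I on, every checkpoint satisfies

$$L\le L(0),\qquad T_\star L\le\alpha A^{-4},\qquad\sum\|\Delta_t\|^2\le\alpha/4,\tag{23}$$

where the sum runs over all earlier steps. We have just seen that this holds at the end of Phase I.

Suppose that (23) holds at a checkpoint. Then $\|W-W^\star\|_F^2\le2L/\mu\le2\alpha^2A^{-4}$, so $\|W-W^\star\|_F\le\alpha/4$. Lemmas 2.1 and 2.2 and (5) give

$$\alpha I\preceq\tau_\theta\preceq(2\chi+1)\alpha I\preceq3\chi\alpha I.$$

The operator of Lemma 3.1 therefore satisfies $I/T_\star\preceq H\preceq QI/T_\star$.

In Phase II, the next block is thus safe, and by Lemma 3.2(c) it halves the loss. By (20), the blocks of this phase add at most $\alpha A^{-2}$ to $\sum\|\Delta_t\|^2$ in total. So (23) persists through Phase II. At its end $t_0$, the choice of $S'$ gives

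$$L(t_0)\le B^{-4}L(0),\qquad T_\star L(t_0)\le\alpha(AB)^{-4}.\tag{24}$$

In Phase III, number the cycles $i=0,1,\dots$, and suppose that cycle $i$ starts with (23) and with $L\le2^{-i}L(t_0)$. By Lemma 3.3 and (24), every $(1/B)$-run has length at most

$$\frac B6\sqrt{T_\star L}\le\frac{2^{-i/2}\sqrt\alpha}{6BA^2}.$$

So Lemma 3.1 applies with $\omega=1/B$. The cycle halves the loss, and its steps satisfy $\sum\|\Delta_t\|\le2^{-i/2}\sqrt\alpha A^{-2}$. Over all three phases,

$$\sum\|\Delta_t\|^2\le\alpha\big(A^{-1}+A^{-2}+2A^{-4}\big)\le\alpha/4.$$

This completes the induction.

Theorem 3.1 now follows from Lemma 2.2 and the spectral bounds above, since $A^6\le A^{15}=C_1^{15}\kappa^{\gamma/2}\chi^\gamma$.

**Rate of convergence.** The path in Phase III has finite length, so the weights converge. Let $t\ge t_0$ lie in cycle $i$. Each cycle has at most $2\sqrt{3\kappa\chi}$ steps, so $i+1\ge(t-t_0)/(2\sqrt{3\kappa\chi})$. By Lemma 3.3 and (24),

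$$L(t)\le B\,2^{-i}L(t_0)\le2^{-i-1}L(0).$$

Since $\log2/(2\sqrt3)>1/5$, this proves (6). In particular, the limit of the weights has zero loss.

**Length of the transient.** By Lemma 3.2 and (19), each block has at most $A\sqrt{2\kappa\chi^2A^6}$ steps. Phases I and II contain $SR+S'\le3\chi^2A^{11}$ blocks. Therefore

$$t_0\le5\chi^3\sqrt\kappa\,A^{15}=5C_1^{15}\,\chi^{3+\gamma}\kappa^{(1+\gamma)/2}.$$

This proves Theorem 3.2. □

## F PROOF OF PROPOSITION 3.1

For $0\le i\le t$, let

$$z_i=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{i\pi}t\in[1,\kappa],$$

and let $l_i$ be the Lagrange basis polynomials for these nodes. The sign of $l_i(0)$ is $(-1)^i$.

Let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$. The polynomial $\mathsf T_t\big(\frac{\kappa+1-2z}{\kappa-1}\big)$ equals $(-1)^i$ at $z_i$. Interpolating it and evaluating at $z=0$ gives

$$\Theta:=\sum_i|l_i(0)|=\mathsf T_t\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^t.$$

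Put $w_i=|l_i(0)|/\Theta$. Take $X=\operatorname{diag}(\sqrt{z_i})$, let $W^\star$ be the unit vector proportional to $(\sqrt{w_i/z_i})_i$, and set $Y=XW^\star$. Initialize with $W_1(0)=0$ and a unit vector $W_2(0)\in\mathbb R^h$. Then $\alpha_0=\|D(0)\|_2=1$, so (5) holds with $\alpha=1/2$ and $\chi=4$.

Each GD step adds multiples of $G=\Sigma W-\Sigma W^\star$ to the columns of $W_1$, and $W$ is a linear combination of these columns. By induction, the columns of $W_1(s)$ lie in $\operatorname{span}\{\Sigma W^\star,\dots,\Sigma^sW^\star\}$, whatever the step sizes are.

Hence $W^\star-W(t)=p(\Sigma)W^\star$ for a polynomial $p$ of degree at most $t$ with $p(0)=1$. By the Cauchy–Schwarz inequality,

$$1=\sum_il_i(0)p(z_i)\le\Theta\Big(\sum_iw_i\,p(z_i)^2\Big)^{1/2}=\Theta\sqrt{L(t)/L(0)}.$$

Together with the bound on $\Theta$, this proves the proposition. □
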